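# Asymptotic normality and median bias in semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the optimal solution of a linear semidefinite program in which a positive definite covariance matrix is replaced by the sample covariance matrix. When the population problem has a unique solution, nondegeneracy and strict complementarity are known to make the estimation error asymptotically normal with mean zero. We prove that they are also necessary, provided that the sample covariance matrix has a nonsingular normal limit. If either condition fails and the population is normal, then some fixed linear function of the solution is overestimated with asymptotic probability at least $3/4$. If nondegeneracy fails by $k\ge1$ dimensions, this bound becomes the probability that Student's variable with $k$ degrees of freedom is less than one. The latter constant is best possible for every $k$, and applies to every estimator that is feasible for the sample problem. We give applications to factor analysis. We also show that without uniqueness the estimator can be asymptotically normal and yet not asymptotically linear.

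**Keywords** Semidefinite programming · Asymptotic normality · Median bias · Halfspace depth · Nondegeneracy · Strict complementarity · Factor analysis

**Mathematics Subject Classification** 62F12 · 62H25 · 90C22 · 90C31

## 1 Introduction

Let $\Sigma_0$ be the covariance matrix of a $p\times1$ random vector $Y$, assumed throughout to be positive definite. Let $\mathcal A(x):=\sum_{i=1}^n x_iA_i$ with symmetric $p\times p$ matrices $A_i$. We are concerned with the Semidefinite Programming (SDP) problem

$$\min_{x\in\mathbb R^n}c^\top x\ \text{ subject to }\ \Sigma_0+\mathcal A(x)\succeq0, \tag{1.1}$$

and with its sample version

$$\min_{x\in\mathbb R^n}c^\top x\ \text{ subject to }\ S+\mathcal A(x)\succeq0, \tag{1.2}$$

where $S$ is the sample covariance matrix of $N$ independent copies of $Y$. The leading example is minimum trace factor analysis (MTFA), where $\mathcal A(x)=\operatorname{diag}(x)$ and $c$ is the vector of ones.

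Suppose that (1.1) has a unique optimal solution $x^*$, and let $\hat x_N$ be an optimal solution of (1.2). We call $x^*$ *regular* if it is nondegenerate and strict complementarity holds. Shapiro [15, Theorem 3] showed that in the regular case, given finite fourth moments, $N^{1/2}(\hat x_N-x^*)$ is asymptotically normal with mean zero. We ask whether this can happen in any other case and, if not, how close a nonregular estimator can come to it.

We measure closeness by

$$\mathfrak d:=\inf_{a\ne0}\ \limsup_{N\to\infty}\ \Pr\big(a^\top\hat x_N\le a^\top x^*\big). \tag{1.3}$$

This is an asymptotic form of Tukey's halfspace depth [19] of $x^*$ in the sampling distribution of $\hat x_N$. It does not refer to a rate of convergence or to a limit law, and it equals $1/2$ under a nonsingular centered normal limit. The difference $1/2-\mathfrak d$ measures median bias, which governs the coverage of confidence intervals based on sample splitting (cf., Kuchibhotla et al. [11]).

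The answer is that there is a gap which does not depend on the problem. For a normal population,

$$\mathfrak d=\tfrac12\ \text{ if $x^*$ is regular},\qquad \mathfrak d\le\tfrac14\ \text{ otherwise}. \tag{1.4}$$

If the nondegeneracy condition fails by $k\ge1$ dimensions, then

$$\mathfrak d\le\Pr(\mathfrak t_k\ge1), \tag{1.5}$$

where $\mathfrak t_k$ has Student's distribution with $k$ degrees of freedom. These constants are $0.25,\ 0.211,\ 0.196,\dots$, with limit $0.159$, and none of them can be lowered. A gap remains for every population with finite fourth moments for which $S$ has a nonsingular normal limit. For all such populations we obtain the converse of Shapiro's theorem.

It is classical that solutions of sample based programs can have nonnormal limits. These limits are usually derived from directional derivatives of the solution under second order conditions (cf., Shapiro [14], King and Rockafellar [9]). For linear programs, the effect of degeneracy on the limit was described by Klatt et al. [10]. Hirano and Porter [7] and Fang and Santos [4] start from a nonlinear directional derivative and derive its statistical consequences. We do not assume that a directional derivative exists, or that $\hat x_N$ converges at the rate $N^{-1/2}$. To our knowledge neither the converse in this generality nor the bounds (1.4) and (1.5) have appeared before.

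In Sect. 2 we prove two deterministic inequalities, one for each way in which regularity can fail. Section 3 contains the statistical results, and Sect. 4 applies them to factor analysis. In Sect. 5 we show what can happen without uniqueness. Section 6 concludes.

The space $\mathbb S^p$ of symmetric matrices is equipped with the scalar product $A\bullet B=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the Euclidean (Frobenius) norm, $\|\cdot\|_{\rm op}$ for the operator norm, $|A|:=(A^2)^{1/2}$ and $[y]_+:=\max\{y,0\}$. The adjoint of $\mathcal A$ is $\mathcal A^*$, and "$\Rightarrow$" is convergence in distribution. All estimators are assumed measurable. We repeatedly use that $0\preceq A\preceq B$ implies $A^{1/2}\preceq B^{1/2}$.

## 2 Perturbation analysis at nonregular points

Replacing $A_i$ by $\Sigma_0^{-1/2}A_i\Sigma_0^{-1/2}$ and $Y$ by $\Sigma_0^{-1/2}Y$ changes neither the feasible sets of (1.1) and (1.2) nor the regularity conditions. In this section and the next we therefore take $\Sigma_0=I_p$. The perturbed problem is

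$$\min_{x\in\mathbb R^n}c^\top x\ \text{ subject to }\ I_p+\Delta+\mathcal A(x)\succeq0. \tag{2.1}$$

For small $\Delta\in\mathbb S^p$ Slater condition holds at $x=0$. Hence a feasible point $x$ is optimal iff there is a dual solution, that is, a matrix $\Lambda$ with

$$\Lambda\succeq0,\qquad \mathcal A^*\Lambda=c,\qquad (I_p+\Delta+\mathcal A(x))\Lambda=0. \tag{2.2}$$

**Definition 1** Let $x^*$ be a feasible point of (1.1) and $\Upsilon:=\Sigma_0+\mathcal A(x^*)$. The *defect* $k$ of $x^*$ is the dimension of the space

$$\mathbb L:=\{\Omega\in\mathbb S^p:\ \Upsilon\Omega=0,\ \mathcal A^*\Omega=0\}.$$

Let $r:=\operatorname{rank}(\Upsilon)$. The space $\mathbb U:=\{\Omega\in\mathbb S^p:\Upsilon\Omega=0\}$ is the normal space at $\Upsilon$ to the manifold of symmetric matrices of rank $r$. Thus $x^*$ is *nondegenerate*, in the sense of [1] and [15, Definition 1], iff $k=0$. Counting dimensions gives

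$$k\ge(p-r)(p-r+1)/2-n. \tag{2.3}$$

If $x^*$ is optimal and nondegenerate, then the dual solution $\Lambda$ is unique. *Strict complementarity* means that $\operatorname{rank}(\Lambda)=p-r$.

With orthonormal matrices $T_0,\dots,T_\nu\in\mathbb S^p$ we associate the function

$$q(\Delta):=\Big(\sum_{j=1}^\nu(T_j\bullet\Delta)^2\Big)^{1/2}-\sqrt\nu\;T_0\bullet\Delta. \tag{2.4}$$

Our first inequality uses feasibility only.

**Theorem 1** *Let $x^*$ be a feasible point of (1.1) with defect $k\ge1$. Then there are orthonormal matrices $T_0,\dots,T_k$ and a nonzero vector $a\in\mathcal A^*(\mathbb S^p_+)$, where $\mathbb S^p_+$ is the positive semidefinite cone, such that*

$$[a^\top(x-x^*)]_+\ge q(\Delta) \tag{2.5}$$

*for every $\Delta\in\mathbb S^p$ and every feasible point $x$ of (2.1).*

*Proof* For $\Omega\in\mathbb L$ we have $\operatorname{tr}(\Omega)=\Omega\bullet(\Upsilon-\mathcal A(x^*))=0$. Let $\mathbb V$ be the orthogonal complement of $\mathbb L$ in $\mathbb U$. Then the orthogonal projection $\Pi:\mathbb U\to\mathbb V$ preserves the trace, and $\mathbb V$ contains the projector onto the null space of $\Upsilon$.

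Take an orthonormal basis $\Omega_1,\dots,\Omega_k$ of $\mathbb L$ and put $C:=\sum_j\Omega_j^2$. On the closed hemisphere $\{H\in\mathbb V:\|H\|=1,\ \operatorname{tr}(H)\ge0\}$ consider the mapping

$$H\mapsto\frac{\Pi\big((C+H^2)^{1/2}\big)}{\big\|\Pi\big((C+H^2)^{1/2}\big)\big\|}.$$

The square root belongs to $\mathbb U$ and has positive trace. So this is a well defined continuous mapping of the hemisphere into itself. By Brouwer's theorem it has a fixed point $H$, and $\operatorname{tr}(H)>0$.

Define $T_0:=(k+1)^{-1/2}(C+H^2)^{1/2}$. Then $\|T_0\|=1$, and by the fixed point property $T_0$ lies in the space $\mathbb L+\mathbb RH$. Extend it to an orthonormal basis $T_0,\dots,T_k$ of that space. The sum of the squares of the elements of an orthonormal basis does not depend on the basis. Therefore $\sum_{j=0}^kT_j^2=C+H^2=(k+1)T_0^2$, that is,

$$\sum_{j=1}^kT_j^2=kT_0^2. \tag{2.6}$$

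Let $T$ be a matrix of norm one in the span of $T_1,\dots,T_k$. It is part of an orthonormal basis of this span, so (2.6) gives $T^2\preceq kT_0^2$. Hence $T\preceq|T|\preceq\sqrt k\,T_0$. The matrix $Q:=\sqrt k\,T_0-T$ is thus positive semidefinite, and has norm $\sqrt{k+1}$. Write $Q=\mu H+\Omega$ with $\Omega\in\mathbb L$. Taking traces shows that $\mu>0$, and taking norms shows that $\mu\le\sqrt{k+1}$.

If $x$ is feasible for (2.1), then

$$0\le Q\bullet\big(\Upsilon+\Delta+\mathcal A(x-x^*)\big)=Q\bullet\Delta+\mu\,(\mathcal A^*H)^\top(x-x^*).$$

Given $\Delta$, we can choose $T$ so that $-Q\bullet\Delta=q(\Delta)$. This proves (2.5) with $a:=\sqrt{k+1}\,\mathcal A^*H$. This vector is a positive multiple of $\mathcal A^*T_0$. It is nonzero because $H\in\mathbb U\setminus\mathbb L$. □

The choice of a square function by a fixed point condition is in the spirit of Lewis' change of density [12]. Here its purpose is to make $T_0$ orthogonal to $T_1,\dots,T_k$, which is what produces the exact constant in (1.5).

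**Theorem 2** *Suppose that $x^*$ is the unique optimal solution of (1.1), that it is nondegenerate, and that strict complementarity fails. Then there are orthonormal matrices $T_0,T_1$ and a vector $a\ne0$ such that*

$$[a^\top(x-x^*)]_+\ge q(\Delta)-o(\|\Delta\|) \tag{2.7}$$

*as $\Delta\to0$, uniformly over the optimal solutions $x$ of (2.1).*

*Proof* Let $\Lambda$ be the dual solution for $\Delta=0$. We partition matrices according to the orthogonal decomposition of $\mathbb R^p$ into the range of $\Upsilon$ (index $\alpha$), the common null space of $\Upsilon$ and $\Lambda$ (index $\beta$), and the range of $\Lambda$ (index $\gamma$). By assumption the block $\beta$ is nonempty. Define

$$\mathbb K:=\{Q\in\mathbb S^p:\mathcal A^*Q=0,\ Q_{\alpha\alpha}=0,\ Q_{\alpha\beta}=0\},\qquad \mathcal K:=\{Q\in\mathbb K:Q_{\beta\beta}\succeq0\},$$

and the bilinear form

$$\langle Q,V\rangle:=\operatorname{tr}\big(Q_{\alpha\gamma}^\top\Upsilon_{\alpha\alpha}V_{\alpha\gamma}\Lambda_{\gamma\gamma}^{-1}\big),\qquad Q,V\in\mathbb S^p.$$

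If $Q\in\mathbb K$ and $Q_{\alpha\gamma}=0$, then $Q\in\mathbb L=\{0\}$. So this form is a scalar product on $\mathbb K$.

*Step 1: choice of $a$.* There is no $h$ with $\mathcal A(h)\Lambda=0$ and $\mathcal A(h)_{\beta\beta}\succ0$. Indeed, for such $h$ and small $t>0$ the point $x^*+th$ would be feasible, as is seen from the Schur complement. It would also be optimal, since $c^\top h=\Lambda\bullet\mathcal A(h)=0$.

By separation there is a nonzero $B_0\succeq0$, supported on the block $\beta\beta$, such that $B_0\bullet\mathcal A(h)=0$ whenever the rows $\gamma$ of $\mathcal A(h)$ vanish. Hence $\mathcal A^*(B_0+R_0)=0$ for some $R_0\in\mathbb S^p$ supported on the rows and columns $\gamma$. The matrix $Q_0:=B_0+R_0$ satisfies $Q_0\in\mathcal K$ and $-Q_0\notin\mathcal K$.

We now use that a closed convex cone which is not a linear space shares a nonzero element with its dual cone (cf., Gaddum [5]). Let $Q_1$ be the projection of $-Q_0$ onto $\mathcal K$ with respect to $\langle\cdot,\cdot\rangle$. Then $Q:=Q_0+Q_1$ is a nonzero element of $\mathcal K$ and

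$$\langle Q,V\rangle\ge0\quad\text{for all }V\in\mathcal K. \tag{2.8}$$

Write $Q=B+R$, where $B\succeq0$ is the part of $Q$ in the block $\beta\beta$. Then $B\bullet R=0$. We have $B\ne0$, since otherwise $V=-Q$ would violate (2.8). We have $R\ne0$, since $Q_{\alpha\gamma}\ne0$. Put $a:=\mathcal A^*B=-\mathcal A^*R$.

*Step 2: the dual solution moves by $O(\|\Delta\|)$.* Uniqueness of $x^*$ excludes directions $h\ne0$ with $\mathcal A(h)\succeq0$ and $c^\top h\le0$. Together with Slater condition, this implies that optimal solutions $x$ of (2.1) exist and tend to $x^*$ as $\Delta\to0$ (cf., [3, Section 4.1]). Let $\Lambda+V$ be a dual solution of (2.1), and put $W:=\Delta+\mathcal A(x-x^*)$. Then $W\to0$, and (2.2) gives

$$\mathcal A^*V=0,\qquad \Upsilon V+W\Lambda+WV=0. \tag{2.9}$$

By nondegeneracy the mapping $V\mapsto\Upsilon V$ is injective on the null space of $\mathcal A^*$. As $W\to0$, it follows from (2.9) that $\|V\|=O(\|W\Lambda\|)$. Taking the trace in (2.9) gives

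$$(\Upsilon+W)\bullet\Lambda+\Upsilon\bullet(\Lambda+V)=-W\bullet V=-\Delta\bullet V,$$

and both terms on the left are nonnegative. Consequently

$$\|W\Lambda\|^2=\|(\Upsilon+W)\Lambda\|^2\le\|\Upsilon+W\|_{\rm op}\|\Lambda\|_{\rm op}\,(\Upsilon+W)\bullet\Lambda=O(\|\Delta\|\,\|V\|).$$

Thus $\|V\|=O(\|\Delta\|)$, and hence $\Upsilon V+W\Lambda=o(\|\Delta\|)$. Reading this block by block, we find that $V_{\alpha\alpha}$, $V_{\alpha\beta}$, $W_{\beta\gamma}$ and $W_{\gamma\gamma}$ are $o(\|\Delta\|)$, and

$$W_{\alpha\gamma}=-\Upsilon_{\alpha\alpha}V_{\alpha\gamma}\Lambda_{\gamma\gamma}^{-1}+o(\|\Delta\|).$$

Also $V_{\beta\beta}=(\Lambda+V)_{\beta\beta}\succeq0$. So every limit point of the bounded family $V/\|\Delta\|$ lies in $\mathcal K$. By (2.8),

$$R\bullet W=-2\langle Q,V\rangle+o(\|\Delta\|)\le o(\|\Delta\|). \tag{2.10}$$

*Step 3: two lower bounds.* We have $a^\top(x-x^*)=B\bullet(W-\Delta)=R\bullet(\Delta-W)$, and $B\bullet W=B\bullet(\Upsilon+W)\ge0$. With (2.10) this yields

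$$a^\top(x-x^*)\ge\max\{-B\bullet\Delta,\ R\bullet\Delta\}-o(\|\Delta\|).$$

In particular $a\ne0$. Let $\bar B:=B/\|B\|$, $\bar R:=R/\|R\|$, $T_0:=(\bar B-\bar R)/\sqrt2$ and $T_1:=(\bar B+\bar R)/\sqrt2$. Then $q(\Delta)=\sqrt2\max\{-\bar B\bullet\Delta,\bar R\bullet\Delta\}$. Multiplying $a$ by $\sqrt2/\min\{\|B\|,\|R\|\}$, we obtain (2.7). □

*Remark 1* In both theorems $q(tT_1)=|t|$. So if $x^*$ is unique but not regular, then no selection of optimal solutions of (2.1) is differentiable at $t=0$ along the line $\Delta=tT_1$. This is the converse of the differentiability statement in [15, Theorem 1]. Conditions of strict complementarity type are known to characterize continuous differentiability of proximal mappings (cf., Hang and Sarabi [6]). Here the vector $c$ is fixed, only the primal solution is considered, and differentiability is required at one point.

## 3 Statistical inference

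We assume that $Y$ has finite fourth order moments. Then $N^{1/2}\Sigma_0^{-1/2}(S-\Sigma_0)\Sigma_0^{-1/2}\Rightarrow Z$, where $Z$ is a centered normal element of $\mathbb S^p$. Define

$$\kappa:=\frac{\max_{\|T\|=1}\operatorname{Var}(T\bullet Z)}{\min_{\|T\|=1}\operatorname{Var}(T\bullet Z)},\qquad T\in\mathbb S^p.$$

- We assume in the remainder of the paper that the distribution of $Z$ is nonsingular, so that $\kappa<\infty$.

This holds, for instance, if $Y$ has a density. For a normal population $\operatorname{Var}(T\bullet Z)=2\|T\|^2$, and hence $\kappa=1$.

**Theorem 3** *Suppose that one of the following holds:*

*(i) $x^*$ is a feasible point of (1.1) with defect $k\ge1$, and $\hat x_N$ is any feasible point of (1.2);*

*(ii) $x^*$ satisfies the assumptions of Theorem 2, and $\hat x_N$ is any optimal solution of (1.2).*

*Put $\nu:=\max\{k,1\}$. Then there is $a\ne0$, not depending on the choice of $\hat x_N$, such that*

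$$\limsup_{N\to\infty}\Pr\big(a^\top\hat x_N\le a^\top x^*\big)\le\Pr\big(\mathfrak t_\nu\ge\kappa^{-1/2}\big)<\tfrac12. \tag{3.1}$$

*In particular, for a normal population $\mathfrak d\le\Pr(\mathfrak t_\nu\ge1)\le1/4$.*

*Proof* Apply Theorem 1 or Theorem 2 with $\Delta=S-I_p$. The function $q$ is continuous and positively homogeneous. So for every $y\ge0$,

$$\liminf_{N\to\infty}\Pr\big(N^{1/2}a^\top(\hat x_N-x^*)>y\big)\ge\Pr(q(Z)>y). \tag{3.2}$$

Let $z:=(T_j\bullet Z)_{j=0}^\nu$ and $D:=\operatorname{diag}(\nu,-1,\dots,-1)$. Since $z$ and $-z$ have the same distribution, $\Pr(q(Z)\le0)=\frac12\Pr(z^\top Dz\ge0)$.

The eigenvalues of the covariance matrix $K$ of $z$ lie in an interval $[v,\kappa v]$ with $v>0$. By Ostrowski's theorem [8, Theorem 4.5.9], the ordered eigenvalues of $K^{1/2}DK^{1/2}$ are those of $D$ multiplied by factors from this interval. Therefore, with independent standard normal $g_0,\dots,g_\nu$,

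$$\Pr(q(Z)\le0)\le\tfrac12\Pr\big(\kappa\nu g_0^2\ge g_1^2+\dots+g_\nu^2\big)=\Pr\big(\mathfrak t_\nu\ge\kappa^{-1/2}\big). \tag{3.3}$$

Together with (3.2) for $y=0$ this gives (3.1). Finally, $\Pr(\mathfrak t_\nu\ge1)$ is the expectation of the convex function $s\mapsto\Pr(g_0\ge\sqrt s)$ at the average of $g_1^2,\dots,g_\nu^2$. So it does not exceed $\Pr(g_0\ge|g_1|)=1/4$. □

**Theorem 4** *Suppose that $x^*$ is the unique optimal solution of (1.1), and let $\hat x_N$ be an optimal solution of (1.2). Then the following are equivalent:*

*(i) $x^*$ is nondegenerate and strict complementarity holds;*

*(ii) $N^{1/2}(\hat x_N-x^*)$ has a normal, possibly singular, limit with mean zero;*

*(iii) $M_N(\hat x_N-x^*)\Rightarrow\mathcal N(0,I_n)$ for some nonrandom nonsingular matrices $M_N$;*

*(iv) $\mathfrak d=1/2$.*

*Proof* Under (i), by [15, Theorems 1 and 3], the optimal solution of (2.1) is differentiable at $\Delta=0$, and $N^{1/2}(\hat x_N-x^*)$ converges in distribution to the image of $Z$ under the derivative. The derivative is onto, because the solution for $\Delta=\mathcal A(h)$ is $x^*-h$. So the limit is a nonsingular centered normal vector, and (ii) and (iii) follow.

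Suppose that (iii) holds and $a\ne0$. Then $a^\top(\hat x_N-x^*)$ is a positive multiple of $b_N^\top M_N(\hat x_N-x^*)$ for some nonrandom unit vectors $b_N$. Passing to subsequences along which $b_N$ converges, we see that the probability in (1.3) tends to $1/2$. This gives (iv). By Theorem 3, (iv) implies (i).

Finally, if (i) fails, then by (3.3) the right side of (3.2) exceeds $1/2$ for small $y>0$. This is incompatible with (ii). □

A normal limit with nonzero mean is also impossible, as long as ties in (1.2) are broken by a semialgebraic rule. This covers the case of unique sample solutions, and the choice of the solution of least norm.

**Proposition 1** *In the setting of Theorem 4, let $\hat x_N=\bar x(S)$ for a semialgebraic mapping $\bar x$. If $N^{1/2}(\hat x_N-x^*)$ has a normal limit, then the mean of this limit is zero, and hence $x^*$ is regular.*

*Proof* Otherwise there is $a$ with $N^{1/2}a^\top(\hat x_N-x^*)\Rightarrow\mathcal N(\mu,\sigma^2)$ and $\mu>0$. Let $f(\Delta):=a^\top(\bar x(I_p+\Delta)-x^*)$, extended by zero where it is undefined, and let $d:=\dim(\mathbb S^p)$.

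For $y>0$ the set $\{(t,\Delta):t>0,\ f(t\Delta)>ty\}$ is semialgebraic. Its boundary in $\{t>0\}$ has dimension at most $d$, so the closure of this boundary meets $\{t=0\}$ in a set of dimension less than $d$ (cf., [2, Section 2.8]). Hence for almost every $\Delta$ the indicator of the set is constant on a half-ball around $(0,\Delta)$. It follows that

$$\Pr\big(N^{1/2}f(S-I_p)>y\big)\to\Pr(Z\in yG),$$

where $G:=\{\Delta:f(t\Delta)>t\text{ for all small }t>0\}$.

Taking $y<\mu$ shows that $G$ has positive measure. The limit is then positive for all $y$, so $\sigma>0$. Use linear coordinates in which $Z$ is standard normal, and let $\rho$ be the essential infimum of the norm on $G$. Then

$$\Pr(Z\in yG)\le\Pr(\chi_d^2\ge\rho^2y^2),\qquad \lim_{y\to\infty}y^{-2}\log\Pr(Z\in yG)=-\rho^2/2.$$

The second relation forces $\rho=1/\sigma$. The first then bounds the tail of $\mathcal N(\mu,\sigma^2)$ by a polynomial in $y$ times $e^{-y^2/(2\sigma^2)}$. This is false for $\mu>0$ and large $y$. □

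We show next that the constants in (1.5) cannot be improved.

**Theorem 5** *For every $k\ge1$ and $\delta>0$ there are a problem (1.1), whose optimal solution is unique and has defect $k$, and a choice of optimal solutions $\hat x_N$ of (1.2), such that for a normal population $\mathfrak d\ge\Pr(\mathfrak t_k\ge1)-\delta$.*

*Proof* Fix $\varepsilon>0$. Choose a centrally symmetric set of distinct unit vectors $\theta_1,\dots,\theta_p\in\mathbb R^k$ whose convex hull contains the ball of radius $(1+\varepsilon)^{-1}$. For $g\in\mathbb R^k$ let $w(g)$ be the optimal solution of least Euclidean norm of the linear program

$$\min_{w\ge0}\ \sum_iw_i\ \text{ subject to }\ \sum_iw_i\theta_i=g.$$

The mapping $w(\cdot)$ is continuous and positively homogeneous. For unit vectors $u$,

$$1\le\sum_iw_i(u)\le1+\varepsilon,\qquad \sum_iw_i(u)\|\theta_i-u\|^2=2\Big(\sum_iw_i(u)-1\Big)\le2\varepsilon. \tag{3.4}$$

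Let $U$ be uniform on the unit sphere and $\pi_i:=\mathbb E[w_i(U)]$. These numbers are positive, since $w_i(\theta_i)=1$, and they agree at antipodal points. By (3.4), the matrix $G:=\sum_i\pi_i\theta_i\theta_i^\top$ tends to $\mathbb E[UU^\top]=I_k/k$ as $\varepsilon\to0$.

Let $\mathbb L$ be the $k$-dimensional space of the matrices $\operatorname{diag}(\sqrt{\pi_i}\,\theta_i^\top u)$, $u\in\mathbb R^k$. By symmetry they have trace zero. Take $\Sigma_0:=I_p$, let $\mathcal A$ be an isometry of $\mathbb R^n$ onto $\mathbb L^\perp$, and put $c:=\mathcal A^*\Lambda$ with $\Lambda:=\operatorname{diag}(\sqrt{\pi_i})$. In terms of $X:=I_p+\Delta+\mathcal A(x)$, problem (2.1) becomes

$$\min_{X\succeq0}\ \sum_i\sqrt{\pi_i}X_{ii}\ \text{ subject to }\ \sum_i\sqrt{\pi_i}X_{ii}\theta_i=g,\qquad\text{where }\ g:=\sum_i\sqrt{\pi_i}\Delta_{ii}\theta_i.$$

For $\Delta=0$ the only solution is $\Upsilon=0$, and its defect is $k$. In general we choose the solution $X=\operatorname{diag}(w_i(g)/\sqrt{\pi_i})$.

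Let $\|a\|=1$ and $B:=\mathcal A(a)$. Then

$$a^\top(x-x^*)=\phi(g)-B\bullet\Delta,\qquad \phi(g):=\sum_iB_{ii}w_i(g)/\sqrt{\pi_i}.$$

Since $B\perp\mathbb L$, the probability in (1.3) converges to $\Pr(\eta\ge\phi(\xi))$, where $\eta\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,G)$ are independent. Replacing $G$ by $I_k/k$ changes this probability by at most the total variation distance between the two normal laws, which tends to zero with $\varepsilon$. After the replacement the probability equals $\Pr(\mathfrak t_k\ge\phi(U))$, with $\mathfrak t_k$ independent of $U$.

By the Cauchy–Schwarz inequality and (3.4),

$$\mathbb E[\phi(U)^2]\le(1+\varepsilon)\sum_iB_{ii}^2\,\mathbb E[w_i(U)]/\pi_i\le1+\varepsilon.$$

The function $s\mapsto\Pr(\mathfrak t_k\ge\sqrt s)$ is convex and decreasing. So by Jensen's inequality

$$\Pr(\mathfrak t_k\ge\phi(U))\ge\Pr(\mathfrak t_k\ge|\phi(U)|)\ge\Pr\big(\mathfrak t_k\ge\sqrt{1+\varepsilon}\big).$$

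These estimates do not depend on $a$, and it remains to take $\varepsilon$ small. □

The above construction uses matrices of very large order. For large $k$ this is unavoidable: by the next result, $\mathfrak d$ can stay away from zero only if $\log p$ is at least of order $\sqrt k$.

**Proposition 2** *In case (i) of Theorem 3, suppose that the population is normal, and put $m:=p-r$. Then*

$$\mathfrak d\le\exp\Big(-\frac{k^{3/2}}{256\,\min\{k,m\}\log(2m)}\Big). \tag{3.5}$$

*Proof* Let $\Omega_j$ and $C$ be as in the proof of Theorem 1. We work on the range of $C$, which has dimension at most $m$. Put $\Phi(X):=\sum_j\Omega_jX\Omega_j$ and $D:=\Phi(C^{-1/2})$.

We first show that $\|D\|\le\min\{k,m\}$. From $|\Omega_j|\preceq C^{1/2}$ we get $\Omega_jC^{-1/2}\Omega_j\preceq|\Omega_j|$, and so $\|D\|\le k$. If $v$ is a unit eigenvector of $C$ with eigenvalue $\lambda$, then $\Phi(vv^\top)$ has trace $\lambda$ and, by Bessel's inequality, operator norm at most one. Hence $\|\Phi(vv^\top)\|\le\sqrt\lambda$. Summing over an eigenbasis gives $\|D\|\le m$.

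For $s>0$ the matrix $B:=sC^{1/2}+D/s$ satisfies $\Phi(B^{-1})\preceq D/s\preceq B$. We choose $s$ so that $\|B\|^2\le4\sqrt k\min\{k,m\}$. Define

$$\phi(\Delta):=\max\{\Omega\bullet\Delta:\ \Omega\in\mathbb L,\ -B\preceq\Omega\preceq B\},\qquad f(\Delta):=\phi(\Delta)-B\bullet\Delta.$$

Taking the scalar product of the constraint in (2.1) with $B-\Omega\succeq0$ gives $(\mathcal A^*B)^\top(x-x^*)\ge f(\Delta)$. Here $\mathcal A^*B\ne0$, because $B\in\mathbb U$ has positive trace. Thus $\mathfrak d\le\Pr(f(Z')\le0)$, where $Z':=Z/\sqrt2$ is standard normal. The function $f$ is Lipschitz with constant $2\|B\|$, since $(B-\Omega)\bullet(B+\Omega)\ge0$ implies $\|\Omega\|\le\|B\|$.

Let $g_j:=\Omega_j\bullet Z'$, $X_j:=B^{-1/2}\Omega_jB^{-1/2}$ and $X:=\sum_jg_jX_j$. As $\sum_jX_j^2\preceq I$, the bound for matrix Gaussian series [18, Theorem 4.1.1] gives $\mathbb E\|X\|_{\rm op}\le\sqrt{2\log(2m)}$. The choice $\Omega=\sum_jg_j\Omega_j/\|X\|_{\rm op}$ shows that $\phi(Z')\|X\|_{\rm op}\ge\|g\|^2$. By the Cauchy–Schwarz inequality,

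$$\mathbb E[f(Z')]=\mathbb E[\phi(Z')]\ge\frac{(\mathbb E\|g\|)^2}{\mathbb E\|X\|_{\rm op}}\ge\frac{k}{2\sqrt{2\log(2m)}}.$$

The Gaussian concentration inequality gives $\Pr(f(Z')\le0)\le\exp\{-(\mathbb E[f(Z')])^2/(8\|B\|^2)\}$, and (3.5) follows. □

## 4 Factor analysis

We return to the original scale and take $\mathcal A(x)=\operatorname{diag}(x)$. The MTFA problem has a unique optimal solution for every covariance matrix (see [15, Section 4]), and this solution is a semialgebraic function of the matrix. Theorem 4 and Proposition 1 therefore give the converse of [15, Theorem 4].

**Theorem 6** *Under the moment assumptions of Sect. 3, the MTFA error $N^{1/2}(\hat x_N-x^*)$ has a normal limit iff $x^*$ is nondegenerate and strict complementarity holds.*

*Remark 2* For normal populations, every value of $\mathfrak d$ in $(0,1/4]$ occurs in MTFA with two variables. Let $\Sigma_0=\operatorname{diag}(\sigma_1,\sigma_2)$. The components of $\hat x_N$ are $|S_{12}|-S_{ii}$, so

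$$N^{1/2}a^\top(\hat x_N-x^*)\Rightarrow(a_1+a_2)\sqrt{\sigma_1\sigma_2}\,|g_1|-\sqrt{2(a_1^2\sigma_1^2+a_2^2\sigma_2^2)}\,g_0,$$

with independent standard normal $g_0,g_1$. Optimizing over $a$ gives $\mathfrak d=\Pr(\mathfrak t_1\ge\rho)$, where $\rho^2=\frac12(\sigma_1/\sigma_2+\sigma_2/\sigma_1)$. For $\sigma_1=\sigma_2$ the bound in (1.4) is attained.

Suppose now that a factor model holds, that is, $\Sigma_0=LL^\top+\Psi$, where $L$ is a $p\times r$ matrix of rank $r$ and $\Psi=\operatorname{diag}(\psi)$. The point $x^*=-\psi$ is feasible, whether or not it is optimal. By (2.3) its defect satisfies

$$k\ge\tfrac12\big[(p-r)^2-(p+r)\big]. \tag{4.1}$$

The right side is the usual number of degrees of freedom of the model. It is positive exactly when $r$ is below the Ledermann bound. The bias expansion of Shapiro and Ten Berge [16] assumes a reduced rank at or above that bound.

Call a diagonal estimator $\hat\Psi$ *Gramian* if $S-\hat\Psi\succeq0$. MTFA, its weighted versions [13], and minimum rank factor analysis [17] all give Gramian estimators.

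**Theorem 7** *Suppose that the population is normal, that the factor model holds, and that the right side of (4.1) is positive. Then there are weights $a_i\ge0$, depending only on $L$ and $\Psi$, such that every Gramian estimator satisfies*

$$\liminf_{N\to\infty}\Pr\Big(\sum_ia_i\hat\psi_i<\sum_ia_i\psi_i\Big)\ge\Pr(\mathfrak t_k<1)\ge\tfrac34.$$

*Moreover, $N^{1/2}(\hat\psi-\psi)$ cannot have a normal limit with mean zero.*

*Proof* Apply Theorem 3(i) to $\hat x_N=-\hat\psi$. By Theorem 1 the vector $a$ is the diagonal of a positive semidefinite matrix, and hence is nonnegative. The last assertion follows from (3.2) and (3.3) with small $y>0$. □

If $r\le p/2$ and $p$ is large, then (4.1) and Proposition 2 give the stronger estimate $\mathfrak d\le\exp(-c_0p^2/\log p)$, with an absolute constant $c_0>0$.

*Remark 3* Consider a one factor model with $p\ge4$ and all loadings nonzero. By [13, Theorem 3.1] (see also [15, Proposition 6]), the MTFA solution either equals $-\psi$ or has $\operatorname{rank}(\Upsilon)=p-1$. In the first case it is degenerate by (4.1). In the second case $\mathbb U$ is spanned by the dual solution, so the MTFA solution is regular. By Theorem 6, MTFA is here asymptotically normal around its population value exactly when it is an inconsistent estimator of the unique variances.

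## 5 Problems with multiple optimal solutions

Theorem 3(i) does not use uniqueness. So nondegeneracy of $x^*$ is necessary for a centered normal limit even when (1.1) has many solutions. Strict complementarity is then no longer necessary, and neither is a linear expansion of the estimator.

**Proposition 3** *There is a problem (1.1) with $\Sigma_0=I_7$ and with multiple optimal solutions for which the following holds under a normal population. With probability tending to one, (1.2) has a unique optimal solution $\hat x_N$. For an optimal solution $x^*$ at which strict complementarity fails, $N^{1/2}(\hat x_N-x^*)$ has a nonsingular centered normal limit. However, $\hat x_N-x^*$ is not a linear function of $S-\Sigma_0$ up to $o_p(N^{-1/2})$.*

*Proof* For $X\in\mathbb S^7$ let $P(X)$ and $M(X)$ be the principal submatrices on the indexes $\{1,2\}$ and $\{5,6,7\}$. For $M\in\mathbb S^3$ put

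$$\Theta(M):=\operatorname{tr}(M)I_2+\begin{bmatrix}M_{12}&M_{13}\\M_{13}&-M_{12}\end{bmatrix}.$$

Then $\Theta(M)\succeq\frac12\operatorname{tr}(M)I_2$ for $M\succeq0$. Given $\Sigma=I_7+\Delta$, put $K:=P(\Sigma)+\Theta(M(\Sigma))$ and consider

$$\begin{aligned}\min_{X\succeq0}\ X_{33}\quad\text{subject to}\quad&P(X)+\Theta(M(X))=K,\\&X_{ij}=\Sigma_{ij},\quad ij\in\{13,23,14,24,44,46,47\}.\end{aligned}\tag{5.1}$$

This has the form (2.1). The $n=18$ variables are the differences $x_{ij}=X_{ij}-\Sigma_{ij}$ at the positions which are neither fixed nor in the block $P$.

For $\Delta=0$ both $\Upsilon:=\operatorname{diag}(4,4,0,1,0,0,0)$ and $\operatorname{diag}(1,1,0,1,1,1,1)$ are optimal. Let $x^*$ correspond to $\Upsilon$. It is nondegenerate, since all entries on the indexes $\{3,5,6,7\}$ are variables. The dual solution is $\operatorname{diag}(0,0,1,0,0,0,0)$, so strict complementarity fails at $x^*$.

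Let $\Delta$ be small with $\xi:=(\Delta_{13},\Delta_{23})^\top\ne0$, and write $e:=\xi/\|\xi\|=(\cos\theta,\sin\theta)^\top$. For small $y$ put

$$w:=(y,\Delta_{46},\Delta_{47})^\top,\qquad F(y):=e^\top\big[K-\Theta(ww^\top)/\Sigma_{44}\big]^{-1}e.$$

There is exactly one feasible $X$ with $X_{45}=y$, $M(X)=ww^\top/\Sigma_{44}$ and $X_{33}=\|\xi\|^2F(y)$. It is the Gram matrix of vectors $v_1,\dots,v_7$, where $v_1,v_2,v_4$ have the prescribed positive definite Gram matrix, $v_3$ lies in the span of $v_1,v_2$, and $v_5,v_6,v_7$ are multiples of $v_4$.

Every optimal $X$ is of this form. Indeed, feasibility implies $\|\xi\|^2\le X_{33}\big(e^\top Ke-\frac12\operatorname{tr}M(X)\big)$. As $\Delta\to0$ we have $K\to4I_2$ and $F(0)\to1/4$, so $M(X)\to0$ for optimal $X$. Hence $y=X_{45}$ is small and $P(X)\succ0$. Now $M(X)\succeq ww^\top/\Sigma_{44}$ and $X_{33}\ge\xi^\top P(X)^{-1}\xi$. Since $\Theta$ maps nonzero positive semidefinite matrices to positive definite ones, optimality forces equality in both.

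Uniformly in $\theta$, as $(y,\Delta)\to0$ we have $F''(y)\to1/8$ and

$$16F'(y)=2y+\Delta_{46}\cos2\theta+\Delta_{47}\sin2\theta+O(y^2+\|\Delta\|^2).$$

So the optimal solution is unique, and

$$x_{45}-x_{45}^*=-\Delta_{45}-\tfrac12\big(\Delta_{46}\cos2\theta+\Delta_{47}\sin2\theta\big)+O(\|\Delta\|^2).$$

At the other 17 variable positions the Gram description gives $X_{ij}=O(\|\Delta\|^2)$, and hence $x_{ij}-x_{ij}^*=-\Delta_{ij}+O(\|\Delta\|^2)$.

The entries $Z_{ij}$, $i\le j$, are independent. Let $\theta$ now denote the polar angle of $(Z_{13},Z_{23})$. By conditioning on $\theta$ we see that $\zeta:=Z_{46}\cos2\theta+Z_{47}\sin2\theta$ is standard normal. It is independent of the entries of $Z$ at the 18 variable positions, so the limit of $N^{1/2}(\hat x_N-x^*)$ is centered normal and nonsingular. On the other hand, $\zeta$ is uncorrelated with every entry of $Z$, and thus is not a linear function of $Z$. □

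## 6 Conclusion

When the population solution is unique and the limit of the sample covariance matrix is nonsingular, the sufficient conditions of [15] describe all cases in which the error of the SDP estimator has a centered normal limit. In the remaining cases the estimator has a median bias which is bounded below in terms of $\kappa$ alone. At degenerate points this bias is caused by the semidefinite constraint itself, so no other choice of objective function removes it. Although degeneracy is not generic, it is present in every factor model with positive degrees of freedom.

The results hold for a fixed $\Sigma_0$, and the biased direction $a$ depends on $\Sigma_0$. We do not claim that each component of $\hat x_N$ is biased. Sharpness of (3.1) was proved for normal populations and $k\ge1$, and Theorem 5 uses a particular choice among the sample solutions. We do not know the best constants for $k\ge2$ when the sample solution is required to be unique.
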